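\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\indicator}[1]{\mathbf{1}\{ #1 \}}

\title{A Short Proof of Coverage for Conformal Inference by Betting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive conformal inference provides prediction sets for data streams that need not be exchangeable. Podkopaev, Xu and Lee proposed choosing the radii of these sets by Krichevsky--Trofimov (KT) betting, and proved that the miscoverage frequency converges to its nominal level whenever the nonconformity scores are bounded. Both their proof and the shorter one of Liu, Dobriban and Orabona rely on the general wealth guarantee for the KT bettor, which is derived from a Gamma-function potential. In this paper, we give a proof that does not need this guarantee. The subgradients of the pinball loss lie in an interval of length one, and on such an interval it is enough to check the sign of one derivative and to expand one square. The proof invokes no external result, gives an explicit finite-time bound, and applies to every nominal level and to all scores of subexponential growth.
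\end{abstract}

\section{Introduction}

A forecast is more useful for making decisions when it comes with a reliable indication of its error. Conformal prediction~\citep{vovk2005} supplies one in the form of a set that contains the response with a prescribed probability, provided that the data are exchangeable. For time series and drifting distributions this assumption is unavailable, and adaptive conformal inference~\citep{gibbs2021} asks instead for the right frequency of errors over time.

Consider an arbitrary stream $((X_t,Y_t))_{t\geq 1}$ with real-valued responses. Before $Y_t$ is revealed, a model issues a forecast $\hat Y_t$, and a conformal predictor chooses a radius $s_t$. The reported set is $\hat C_t(s_t)=[\hat Y_t-s_t,\hat Y_t+s_t]$, understood to be empty if $s_t<0$. Given a nominal level $\alpha$, the predictor has \emph{long-term coverage} if
\begin{equation}\label{eq:coverage}
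    \lim_{T\to\infty}\frac1T\sum_{t=1}^T\indicator{Y_t\notin \hat C_t(s_t)}=\alpha .
\end{equation}
\citet{podkopaev2024} take $s_t$ to be the stake of a gambler who follows the KT strategy~\citep{kt1981,orabona2016}, so that there is no learning rate to tune. Their main result (Theorem~1 in their paper) is that this predictor satisfies~\eqref{eq:coverage} if $\alpha\in(0,1/2)$ and the errors $|Y_t-\hat Y_t|$ are bounded. Our purpose is to prove this result from first principles, in a few lines.

\paragraph{Related Work.} The proof of \citet{podkopaev2024} has three stages. The first examines how the radii behave when they leave the range of the scores. The second bounds their increments and concludes that the radii are bounded. The third shows that a failure of~\eqref{eq:coverage} would make them unbounded, by appealing to the lower bound of \citet{orabona2016} on the wealth of the KT bettor.

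The simplest earlier proof that we know of is due to \citet[Section~3]{liu2026}. They show that a bound on linearized regret implies coverage for any online algorithm. For the KT predictor, this amounts to comparing the same lower bound on the wealth with an upper bound in terms of the scores. It removes the analysis of the radii, and gives the rate $O(\sqrt{\ln T/T})$ even for polynomially growing scores. They also give an asymptotic version of the reduction without Fenchel conjugates. We use their upper bound on the wealth and their idea of comparing the two bounds directly.

In both proofs, the lower bound on the wealth is imported. \citet{orabona2016} obtain it by showing that
\begin{equation}\label{eq:gamma}
    F_t(x)=\frac{2^t}{\pi\, t!}\,\Gamma\Big(\frac{t+1+x}{2}\Big)\,\Gamma\Big(\frac{t+1-x}{2}\Big)
\end{equation}
is a coin-betting potential; see also \citet{orabona2019}. One has to verify an exact recursion for coins equal to $\pm1$, extend it by convexity to fractional coins, and then estimate $F_t(x)$ from below by an elementary function. The coins that arise in conformal inference are fractional, so all three steps are used.

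Our replacement for this machinery is closest to an argument from game-theoretic probability. \citet{kumon2008} study a gambler who stakes a fraction $\kappa\bar x$ of the current wealth, where $\bar x$ is the average of the past outcomes in $[-1,1]$. They combine $\ln(1+x)\geq x-x^2$ with a summation identity for running means, a relative of the update of \citet{welford1962} for sums of squares. We borrow this pairing of a quadratic estimate with a telescoping identity. Their calculation requires the damping $\kappa\leq 1/2$, whereas the KT bettor is undamped.

\paragraph{Contributions.} We observe that no damping is needed in conformal inference, because the coins and the betting fractions lie in a common interval of length one. This yields the elementary inequality~\eqref{eq:key} below, and with it a complete proof of the coverage theorem. The proof uses no bound on the radii, no regret bound, no convex duality and no special functions. It also recovers the finite-time guarantee of \citet{liu2026} for this predictor.

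\section{Coverage of the Betting-based Conformal Predictor}\label{sec:main}

Write $S_t=|Y_t-\hat Y_t|$ for the nonconformity score, so that round $t$ is a miss exactly when $s_t<S_t$.

\paragraph{Quantile Estimation and Betting.} The predictor tracks the $(1-\alpha)$-quantile of the scores through the pinball loss $s\mapsto\max\{(1-\alpha)(S_t-s),\,\alpha(s-S_t)\}$. It uses the subgradient $g_t=\alpha-\indicator{s_t<S_t}$, whose negative
\begin{equation*}
    c_t=-g_t=\indicator{Y_t\notin\hat C_t(s_t)}-\alpha
\end{equation*}
serves as the outcome of a coin flip. In particular, a tie $s_t=S_t$ counts as covered, as it does in the proofs of \citet{podkopaev2024} and \citet{liu2026}. Property~\eqref{eq:coverage} says that the average of the coins tends to zero.

In round $t$, the gambler stakes a signed fraction $\lambda_t$ of the wealth $W_{t-1}$, and the stake is used as the radius. Algorithm~\ref{alg:kt} states the procedure in this notation.

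\begin{algorithm}[ht]
\caption{The KT conformal predictor of \citet{podkopaev2024}.}
\label{alg:kt}
\begin{algorithmic}
\STATE \textbf{Input:} $\alpha\in(0,1)$. Start from $W_0=1$ and $\lambda_1=0$.
\FOR{$t=1,2,\dots$}
\STATE Report $\hat C_t(s_t)$ with radius $s_t=\lambda_tW_{t-1}$;
\STATE Receive $Y_t$ and record the coin $c_t=\indicator{s_t<S_t}-\alpha$;
\STATE Update $W_t=W_{t-1}+c_ts_t$ and $\lambda_{t+1}=(t\lambda_t+c_t)/(t+1)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Our Approach.} The fraction $\lambda_{t+1}$ is the average of $0,c_1,\dots,c_t$, so we have to show that $\lambda_t\to0$. We follow the quantity $t\lambda_t^2$. In round $t$, it increases by at most $2\lambda_tc_t-\lambda_t^2+1/(t+1)$, while the wealth is multiplied by $1+\lambda_tc_t$. The two changes are linked by the inequality
\begin{equation}\label{eq:key}
    2\lambda c-\lambda^2\leq 2\ln(1+\lambda c),\qquad \lambda,c\in[-\alpha,1-\alpha].
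\end{equation}
Thus $t\lambda_t^2$ grows no faster than twice the log-wealth, up to a harmonic sum. On the other hand, the gambler never wins more than $S_t$ in round $t$, since a radius larger than $S_t$ covers the response and loses money. For bounded scores, it follows that $t\lambda_t^2=O(\ln t)$.

The range in~\eqref{eq:key} matters. On $[-1,1]$, the range of the general theory of coin betting, the inequality is false: take $\lambda=1/2$ and $c=-1$. The shorter interval is what allows a square to take the place of the potential~\eqref{eq:gamma}. We arrive at the following result, whose proof is given in full in Appendix~\ref{app:proofs}.

\begin{restatable}{theorem}{maintheorem}\label{thm:main}
Let $\alpha\in(0,1)$. For any scores $S_1,S_2,\ldots\geq0$ and any $T\geq1$, Algorithm~\ref{alg:kt} satisfies
\begin{equation*}
    \abs{\frac1T\sum_{t=1}^T\indicator{Y_t\notin \hat C_t(s_t)}-\alpha}
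    \leq\frac{\sqrt{T+1}}{T}\,
    \sqrt{2\ln\Big(1+(1-\alpha)\sum_{t=1}^TS_t\Big)+\ln(T+1)}.
\end{equation*}
In particular, if all scores lie in $[0,D]$ for some $D>0$, then the long-term coverage property~\eqref{eq:coverage} holds.
\end{restatable}

For $\alpha<1/2$, the last sentence is the theorem of \citet{podkopaev2024}. The displayed bound gives~\eqref{eq:coverage} more generally whenever $\ln(1+S_t)=o(t)$, and no exponential rate of growth can be allowed in place of this condition. Appendix~\ref{app:details} justifies this claim, and comments on ties and on constants. None of these remarks is needed for the proof.

\section{Conclusion}

Earlier proofs deduce the coverage of the KT conformal predictor from the general theory of coin betting. We have shown that it follows directly from the two update rules of the algorithm, once one uses the fact that the pinball subgradients span an interval of length one. The argument depends on the betting fraction being a running mean. It therefore says nothing about the variant of \citet{podkopaev2024} based on the online Newton step, which their theorem does not cover either.

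\section*{Impact Statement}

This work simplifies the analysis of an existing method and does not change its behavior. The guarantee concerns an average over time, and should not be read as a guarantee for any individual prediction.

\begin{thebibliography}{9}

\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021}
I.~Gibbs and E.~Cand\`es.
Adaptive conformal inference under distribution shift.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Krichevsky and Trofimov(1981)]{kt1981}
R.~Krichevsky and V.~Trofimov.
The performance of universal encoding.
\emph{IEEE Transactions on Information Theory}, 27(2):199--207, 1981.

\bibitem[Kumon and Takemura(2008)]{kumon2008}
M.~Kumon and A.~Takemura.
On a simple strategy weakly forcing the strong law of large numbers in the bounded forecasting game.
\emph{Annals of the Institute of Statistical Mathematics}, 60:801--812, 2008. arXiv:math/0508190.

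\bibitem[Liu et~al.(2026)]{liu2026}
T.~Liu, E.~Dobriban, and F.~Orabona.
Online conformal prediction via universal portfolio algorithms.
In \emph{International Conference on Machine Learning}, 2026. arXiv:2602.03168.

\bibitem[Orabona(2019)]{orabona2019}
F.~Orabona.
\emph{Online Learning: A Modern Introduction Using Convex Optimization}.
arXiv:1912.13213, 2019 (revised version).

\bibitem[Orabona and P\'al(2016)]{orabona2016}
F.~Orabona and D.~P\'al.
Coin betting and parameter-free online learning.
In \emph{Advances in Neural Information Processing Systems}, pages 577--585, 2016. arXiv:1602.04128.

\bibitem[Podkopaev et~al.(2024)]{podkopaev2024}
A.~Podkopaev, D.~Xu, and K.-C. Lee.
Adaptive conformal inference by betting.
In \emph{International Conference on Machine Learning}, PMLR 235:40886--40907, 2024. arXiv:2412.19318.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
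\emph{Algorithmic Learning in a Random World}.
Springer, 2005.

\bibitem[Welford(1962)]{welford1962}
B.~P. Welford.
Note on a method for calculating corrected sums of squares and products.
\emph{Technometrics}, 4(3):419--420, 1962.

\end{thebibliography}

\appendix

\section{Omitted Details}\label{app:details}

\paragraph{Exponentially Growing Scores.} Let $S_t=e^{\varepsilon t}$ for some $\varepsilon>0$, and suppose that~\eqref{eq:coverage} holds. Then $\lambda_t\to0$, so $\ln W_T\leq\sum_{t=1}^T|\lambda_t|=o(T)$. Hence $s_t\leq W_{t-1}<S_t$ for all large $t$. The miscoverage frequency then tends to one, which is a contradiction.

\paragraph{Ties.} When $s_t=S_t$, every number in $[\alpha-1,\alpha]$ is a subgradient of the pinball loss. Our proof bounds $|\frac1T\sum_{t=1}^Tg_t|$ for every such choice, without any change. The convention $g_t=\alpha$ serves only to identify this average with the coverage error. Some convention is necessary: if $S_t=0$ for all $t$ and one always selects $g_t=0$, then $s_t=0$ throughout and no miss ever occurs.

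\paragraph{Constants.} Put $G=\sum_{t=1}^Tc_t$. Since $|G|\leq T$, inequality~\eqref{eq:sum} below gives
\begin{equation*}
    W_T\geq\frac{e^{G^2/(2(T+1))}}{\sqrt{T+1}}\geq\frac{e^{G^2/(2T)}}{\sqrt{e(T+1)}}.
\end{equation*}
For the KT predictor, \citet{liu2026} use a regret bound equivalent to $W_T\geq e^{G^2/(2T)}/\sqrt{24T}$. As $e(T+1)\leq24T$, the elementary argument loses nothing by comparison.

\section{Proofs}\label{app:proofs}

\maintheorem*

\begin{proof}
Let $I=[-\alpha,1-\alpha]$, an interval of length one that contains $0$ and is contained in $(-1,1)$. Every coin lies in $I$, and hence so does $\lambda_{t+1}=(0+c_1+\dots+c_t)/(t+1)$. In particular, $W_T=\prod_{t=1}^T(1+\lambda_tc_t)$ is a product of positive factors.

\begin{enumerate}
\item We first bound the wealth from above. If $c_t>0$ then $s_t\leq S_t$, and if $c_t<0$ then $s_t\geq S_t$. Thus $c_ts_t\leq c_tS_t\leq(1-\alpha)S_t$, and
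\begin{equation}\label{eq:upper}
    W_T=1+\sum_{t=1}^Tc_ts_t\leq1+(1-\alpha)\sum_{t=1}^TS_t.
\end{equation}

\item Next, we prove~\eqref{eq:key}. Fix $c\in I$, and let $h(\lambda)=2\ln(1+\lambda c)-2\lambda c+\lambda^2$ for $\lambda\in I$. Then
\begin{equation*}
    h'(\lambda)=2\lambda\cdot\frac{1+c(\lambda-c)}{1+c\lambda}.
\end{equation*}
The fraction is positive, because $|c|<1$, $|\lambda-c|\leq1$ and $|\lambda|<1$. So $h'(\lambda)$ has the sign of $\lambda$, and $h(\lambda)\geq h(0)=0$ on $I$.

\item Finally, square the update $\lambda_{t+1}=\lambda_t+(c_t-\lambda_t)/(t+1)$. By~\eqref{eq:key} and $|c_t-\lambda_t|\leq1$,
\begin{equation*}
    (t+1)\lambda_{t+1}^2-t\lambda_t^2
    =2\lambda_tc_t-\lambda_t^2+\frac{(c_t-\lambda_t)^2}{t+1}
    \leq2\ln(1+\lambda_tc_t)+\frac1{t+1}.
\end{equation*}
Summing over $t=1,\dots,T$, with $\lambda_1=0$ and $\sum_{t=1}^T\frac1{t+1}\leq\ln(T+1)$, gives
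\begin{equation}\label{eq:sum}
    \frac1{T+1}\Big(\sum_{t=1}^Tc_t\Big)^2=(T+1)\lambda_{T+1}^2\leq2\ln W_T+\ln(T+1).
\end{equation}
\end{enumerate}
Since $c_t=\indicator{Y_t\notin\hat C_t(s_t)}-\alpha$, substituting~\eqref{eq:upper} into~\eqref{eq:sum} yields the stated bound. If $S_t\leq D$ for all $t$, this bound is $O(\sqrt{\ln T/T})$, and~\eqref{eq:coverage} follows.
\end{proof}

\end{document}
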